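\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\gap}{\mathcal{G}}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Quantized Frank-Wolfe: A Short Proof by Looking One Step Ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much analysis is needed to show that Frank-Wolfe converges with noisy,
quantized gradients? Zhang, Chen, Mokhtari, Hassani and Karbasi proved that their
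Quantized Frank-Wolfe method minimizes a smooth convex stochastic objective at
rate $\mathcal{O}(T^{-1/3})$. We prove this theorem by one short induction, for
the same algorithm and step sizes and with a smaller constant. The idea is to
compare the gradient estimate with the gradient at the \emph{next} iterate.
Convexity alone then bounds the suboptimality in terms of this error, and
Pythagoras' theorem and the triangle inequality bound the error. We need no descent
lemma, no Young's inequality and no unrolling of the momentum. The same
inequalities also give the non-convex and finite-sum guarantees of the method.
\end{abstract}

\section{Introduction}

The Frank-Wolfe (FW) method \citep{frank1956,jaggi2013} minimizes a function over
a compact convex set $\K\subseteq\R^d$ by minimizing one linear function over $\K$
in each round. \citet{zhang2019} introduced a distributed version, Quantized
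Frank-Wolfe (QFW), in which a master and $M$ workers exchange only randomly
rounded gradients. They studied the \emph{stochastic} problem
\begin{equation}\label{eq:stochastic}
\min_{x\in\K} f(x),\qquad f(x)=\E_{z\sim P}[\tilde f(x,z)],
\end{equation}
and the \emph{finite-sum} problem, in which each worker holds $n$ components,
\begin{equation}\label{eq:finite}
\min_{x\in\K} f(x),\qquad f(x)=\frac1{Mn}\sum_{m=1}^M\sum_{i=1}^n f_{m,i}(x).
\end{equation}
Their Theorem~1, which we call the main theorem, concerns \eqref{eq:stochastic}
with $f$ smooth and convex. It states that FW, driven by a momentum average
$\bar g_t$ of the quantized gradients, has expected suboptimality
$\mathcal{O}(T^{-1/3})$ after $T$ rounds.

The proofs that we know of this and similar results start from the descent lemma,
which leaves a curvature term and the error $\bar g_t-\nabla f(x_t)$ at the
current iterate. They then take one of three routes. The first is due to
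\citet{mokhtari2020}, and is followed by \citet{zhang2019} and in the survey of
\citet{braun2022}. It expands the squared error, splits a cross term by Young's
inequality with a tuned weight, and solves two recursions with different
exponents. The second unrolls the error into an initial term, a drift sum and a
martingale sum, as \citet{cutkosky2020} do for normalized SGD and
\citet{chayti2026} do for a compositional FW method. With decaying momentum
weights, this requires estimates for sums of products of the weights. The third
adds a tuned multiple of the squared error to the objective, and takes a
recursion for that error as its input \citep{nazykov2024}. In that framework
momentum needs a separate argument \citep{nandhan2026}.

\textbf{Our contributions:} We give a simpler proof of the main theorem. It is
contained entirely in Appendix~\ref{app:main} and uses no auxiliary lemma. It
works with the \emph{look-ahead error}
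\[
e_{t+1}=\bar g_t-\nabla f(x_{t+1}),
\]
which suits both halves of the problem. (i)~By convexity, a FW step of size
$\eta_t$ is worse than a step of the same size straight towards a minimizer by at
most $\eta_t\operatorname{diam}(\K)\|e_{t+1}\|$. Thus the descent lemma and its
curvature term disappear. (ii)~The same vector is the one that the next momentum
update contracts. We bound its root mean square, to which the movement of the
gradient simply adds, so there is no cross term to split and no sum to estimate.
The error and the suboptimality then decay with the same exponent, and one
tangent-line inequality closes the induction for both. The rates are not new. To
cover all four theorems of \citet{zhang2019}, we also derive the other three; see
Table~\ref{tab:results}.

The convexity step in (i) is a one-step form of the anytime online-to-batch
argument of \citet{cutkosky2019}; see also \citet{nesterov2015}.
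\citet{martinez2025} use that argument to design an optimistic FW method that
predicts the next gradient. The error before a momentum update also appears in
recent work on stopping rules \citep{muon2026}. What we add is the joint use of
(i) and (ii) for the unmodified stochastic method, which we have not seen
elsewhere.

\begin{table}[t]
\centering
\caption{The four guarantees for QFW, each proved for the original algorithm and
parameters. The last column compares with the statements of \citet{zhang2019}.}
\label{tab:results}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|}
\hline
Setting & Function & Rate & Result & Constant\\
\hline
stochastic & convex & $\mathcal{O}(T^{-1/3})$ & Theorem~\ref{thm:main} & smaller\\
\hline
stochastic & non-convex & $\mathcal{O}(T^{-1/4})$ & Theorem~\ref{thm:nonconvex} & smaller\\
\hline
finite-sum & convex & $\mathcal{O}(\sqrt n/T)$ & Theorem~\ref{thm:finite} & no larger\\
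\hline
finite-sum & non-convex & $\mathcal{O}(T^{-1/2})$ & Theorem~\ref{thm:finite-nonconvex} & same\\
\hline
\end{tabular}
\end{table}

\section{Gradient Quantization Schemes}

Only the decoded messages enter the analysis. We write $\Phi'(g)$ for the random
vector that is recovered when $g$ is sent with a scheme $\Phi$. The norm
$\|\cdot\|$ is Euclidean. For a random vector $X$ we put
$\rms{X}=(\E\|X\|^2)^{1/2}$, so that $\E\|X\|\le\rms{X}$.

The stochastic theorems allow any unbiased scheme of bounded variance. The
finite-sum theorems use the $s$-partition scheme of \citet{zhang2019}, an
$\ell_\infty$ variant of the quantizer of \citet{alistarh2017}. For an integer
$s\ge1$, it rounds each coordinate $g_i$ to one of the two ends of the cell of the
grid $(\|g\|_\infty/s)\mathbb{Z}$ containing it, with the probabilities that make
the mean equal to $g_i$. The zero vector is sent exactly.

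\begin{lemma}\label{lem:quant}
The $s$-partition scheme is unbiased, and it always satisfies
\[
\|\Phi'(g)\|_\infty\le\|g\|_\infty,\qquad
\|\Phi'(g)-g\|^2\le \frac{d}{s^2}\|g\|_\infty^2 .
\]
\end{lemma}

\section{Stochastic Optimization}

Algorithm~\ref{alg:sqfw} is the method of \citet{zhang2019} for
Problem~\eqref{eq:stochastic}. As in their analysis, every gradient sample and
every quantization uses fresh randomness. Accordingly, \emph{unbiased} means
unbiased conditionally on everything drawn before.

\begin{algorithm}[ht]
\caption{Stochastic QFW \citep{zhang2019}}\label{alg:sqfw}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_1\in\K$, horizon $T$, weights $\rho_t$, step sizes
$\eta_t$; set $\bar g_0=0$
\FOR{$t=1$ \textbf{to} $T$}
\STATE Worker $m$ draws a stochastic gradient $g_t^m$ at $x_t$ and sends it
quantized, for $m=1,\dots,M$
\STATE The master forms $\tilde g_t=\frac1M\sum_{m}\Phi'(g_t^m)$ and sends it back
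quantized
\STATE $\bar g_t=(1-\rho_t)\bar g_{t-1}+\rho_t\Phi'(\tilde g_t)$
\STATE $x_{t+1}=(1-\eta_t)x_t+\eta_tv_t$, where
$v_t\in\argmin_{v\in\K}\langle\bar g_t,v\rangle$
\ENDFOR
\STATE \textbf{Output:} $x_{T+1}$, or $x_o$ for an independent uniform index
$o\in\{1,\dots,T\}$
\end{algorithmic}
\end{algorithm}

\begin{assump}\label{as:set}
$\K$ is a compact convex set of diameter $D$.
\end{assump}

\begin{assump}\label{as:smooth}
The gradient $\nabla f$ is $L$-Lipschitz on $\K$.
\end{assump}

\begin{assump}\label{as:sample}
Each $g_t^m$ is unbiased for $\nabla f(x_t)$, and
$\E\|g_t^m-\nabla f(x_t)\|^2\le\sigma_1^2$.
\end{assump}

\begin{assump}\label{as:quant}
The scheme $\Phi$ is unbiased, $\E\|\Phi'(g_t^m)-g_t^m\|^2\le\sigma_2^2$, and
$\E\|\Phi'(\tilde g_t)-\tilde g_t\|^2\le\sigma_3^2$.
\end{assump}

We let $x^*$ be a minimizer of $f$ on $\K$, and we set
\[
\sigma^2=\frac{\sigma_1^2+\sigma_2^2}{M}+\sigma_3^2,\qquad
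C=\max\{2\|\nabla f(x_1)\|,\ 3\sigma,\ 4LD\}.
\]

\begin{theorem}[Convex]\label{thm:main}
Let $f$ be convex and let Assumptions~\ref{as:set}--\ref{as:quant} hold. With
$\eta_t=2/(t+3)$ and $\rho_t=2/(t+3)^{2/3}$, Algorithm~\ref{alg:sqfw} returns, for
every $T$, a point $x_{T+1}\in\K$ such that
\[
\E[f(x_{T+1})]-f(x^*)\le\frac65\cdot\frac{DC}{(T+4)^{1/3}} .
\]
\end{theorem}

Theorem~\ref{thm:main} contains the main theorem of \citet{zhang2019}. For
$|f|\le M_0$ on $\K$, their bound is $Q_0/(T+4)^{1/3}$, where
\[
Q_0=\max\{4M_0,\ 2D(Q^{1/2}+LD)\},\qquad
Q=\max\{3\|\nabla f(x_1)\|^2,\ 4\sigma^2+8L^2D^2\}.
\]
Each of the three entries of $C$ is at most $\frac32Q^{1/2}$. Hence
$\frac65DC\le\frac95DQ^{1/2}\le Q_0$, and $M_0$ plays no role.

\begin{remark}
The original proof invokes its variance reduction lemma with a shift that
corresponds to $\rho_t=2/(t+2)^{2/3}$, because the error at the current iterate
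pairs $\rho_t$ with $\eta_{t-1}$. The look-ahead error pairs $\rho_t$ with
$\eta_t$, and our proof treats the schedule exactly as stated.
\end{remark}

Without convexity, progress is measured by the FW gap
$\gap(x)=\max_{u\in\K}\langle\nabla f(x),x-u\rangle$, which vanishes exactly at the
stationary points \citep{lacoste2016}.

\begin{theorem}[Non-convex]\label{thm:nonconvex}
Let $|f|\le M_0$ on $\K$ and let Assumptions~\ref{as:set}--\ref{as:quant} hold.
With $\eta_t=(T+3)^{-3/4}$ and $\rho_t=2/(t+3)^{1/2}$, Algorithm~\ref{alg:sqfw}
satisfies
\[
\E[\gap(x_o)]\le\frac{8M_0+4DC/3}{(T+3)^{1/4}} .
\]
\end{theorem}

In place of $4DC/3$, the original bound has $20D\sqrt{Q'}/3$ with
$Q'=\max\{2\|\nabla f(x_1)\|^2,\,4\sigma^2+2L^2D^2\}$, and it has a further
nonnegative term. It follows from Theorem~\ref{thm:nonconvex} because
$C\le3\sqrt{Q'}$.

\section{Finite-Sum Optimization}

For Problem~\eqref{eq:finite}, QFW replaces momentum by the SARAH/SPIDER estimator
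\citep{nguyen2017,fang2018}; see \citet{yurtsever2019} for an unquantized FW method
of this kind. The rounds are grouped into periods of length $p=\sqrt n$, and the
mini-batches also have size $p$. We take $p$ to be an integer with $p\ge2$, as the
original algorithm implicitly does.

\begin{algorithm}[ht]
\caption{Finite-sum QFW \citep{zhang2019}}\label{alg:fqfw}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_1\in\K$, horizon $T$, step sizes $\eta_t$, levels
$s_{1,t},s_{2,t}$
\FOR{$t=1$ \textbf{to} $T$}
\STATE If $t\equiv1\pmod p$, worker $m$ sets
$g_t^m=\frac1n\sum_i\nabla f_{m,i}(x_t)$. Otherwise $g_t^m$ is the average of
$\nabla f_{m,i}(x_t)-\nabla f_{m,i}(x_{t-1})$ over $p$ uniformly sampled indices $i$
\STATE The workers send the $g_t^m$ with the $s_{1,t}$-partition scheme $\Phi_{1,t}$
\STATE The master sends back $\tilde g_t=\frac1M\sum_m\Phi_{1,t}'(g_t^m)$ with the
$s_{2,t}$-partition scheme $\Phi_{2,t}$
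\STATE $\bar g_t=\Phi_{2,t}'(\tilde g_t)$ if $t\equiv1\pmod p$, and
$\bar g_t=\bar g_{t-1}+\Phi_{2,t}'(\tilde g_t)$ otherwise
\STATE $x_{t+1}=(1-\eta_t)x_t+\eta_tv_t$, where
$v_t\in\argmin_{v\in\K}\langle\bar g_t,v\rangle$
\ENDFOR
\STATE \textbf{Output:} $x_{T+1}$ or $x_o$, as in Algorithm~\ref{alg:sqfw}
\end{algorithmic}
\end{algorithm}

\begin{assump}\label{as:components}
On $\K$, every $f_{m,i}$ has an $L$-Lipschitz gradient, $|f_{m,i}|\le M_0$, and
$\|\nabla f_{m,i}\|_\infty\le G_\infty$.
\end{assump}

We put $B=\sqrt{L^2D^2+2G_\infty^2}+LD$, and we allow any integer levels with
\begin{equation}\label{eq:levels}
s_{1,t}\ge\frac{2\sqrt{dp/M}}{\eta_t},\qquad s_{2,t}\ge\frac{2\sqrt{dp}}{\eta_t}.
\end{equation}
In both theorems below, the right-hand sides are the levels prescribed by
\citet{zhang2019} before rounding up. The communication cost is therefore unchanged.

\begin{theorem}[Convex]\label{thm:finite}
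Let $f$ be convex and let Assumptions~\ref{as:set} and~\ref{as:components} hold.
With $\eta_t=2/(p\lceil t/p\rceil)$ and levels \eqref{eq:levels},
Algorithm~\ref{alg:fqfw} satisfies, for every $T\ge1$,
\[
\E[f(x_{T+1})]-f(x^*)\le\frac{\max\{6pM_0,\ 8DB\}}{T}.
\]
\end{theorem}

The original statement has $12DB$ in place of $8DB$. In the non-convex case we
recover the original bound exactly.

\begin{theorem}[Non-convex]\label{thm:finite-nonconvex}
Let Assumptions~\ref{as:set} and~\ref{as:components} hold. With $\eta_t=T^{-1/2}$
and levels \eqref{eq:levels}, Algorithm~\ref{alg:fqfw} satisfies
\[
\E[\gap(x_o)]\le\frac{2M_0+DB}{\sqrt T}.
\]
\end{theorem}

\section{Conclusion}

We proved the main convergence theorem for QFW by treating the momentum vector as a
prediction of the next gradient. The error of this prediction bounds the loss of a
FW step, and it is also what the next momentum update contracts, so a single
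induction suffices. The other three guarantees need in addition only a telescoping
sum for the FW gap and a count of the variance within one period.

\begin{thebibliography}{99}

\bibitem[Alistarh et~al.(2017)]{alistarh2017}
D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka, and M.~Vojnovic.
QSGD: Communication-efficient SGD via gradient quantization and encoding.
In \emph{NeurIPS}, 2017.

\bibitem[arXiv:2612.39558(2026)]{muon2026}
Trajectory-adaptive stopping rules for Muon and its variants.
Preprint, arXiv:2612.39558, 2026.

\bibitem[Braun et~al.(2022)]{braun2022}
G.~Braun, A.~Carderera, C.~W. Combettes, H.~Hassani, A.~Karbasi, A.~Mokhtari, and
S.~Pokutta. Conditional gradient methods. arXiv:2211.14103, 2022.

\bibitem[Chayti and Fakhouri(2026)]{chayti2026}
E.~M. Chayti and M.~Fakhouri.
Stochastic compositional optimization via hybrid momentum Frank--Wolfe.
arXiv:2605.15350, 2026.

\bibitem[Cutkosky(2019)]{cutkosky2019}
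A.~Cutkosky.
Anytime online-to-batch conversions, optimism, and acceleration.
arXiv:1903.00974, 2019.

\bibitem[Cutkosky and Mehta(2020)]{cutkosky2020}
A.~Cutkosky and H.~Mehta.
Momentum improves normalized SGD. In \emph{ICML}, 2020.

\bibitem[Fang et~al.(2018)]{fang2018}
C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang.
SPIDER: Near-optimal non-convex optimization via stochastic path-integrated
differential estimator. In \emph{NeurIPS}, 2018.

\bibitem[Frank and Wolfe(1956)]{frank1956}
M.~Frank and P.~Wolfe.
An algorithm for quadratic programming.
\emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem[Jaggi(2013)]{jaggi2013}
M.~Jaggi.
Revisiting Frank-Wolfe: Projection-free sparse convex optimization.
In \emph{ICML}, 2013.

\bibitem[Lacoste-Julien(2016)]{lacoste2016}
S.~Lacoste-Julien.
Convergence rate of Frank-Wolfe for non-convex objectives.
arXiv:1607.00345, 2016.

\bibitem[Mart\'inez-Rubio and Pokutta(2025)]{martinez2025}
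D.~Mart\'inez-Rubio and S.~Pokutta.
Beyond short steps in Frank-Wolfe algorithms. arXiv:2501.18773, 2025.

\bibitem[Mokhtari et~al.(2020)]{mokhtari2020}
A.~Mokhtari, H.~Hassani, and A.~Karbasi.
Stochastic conditional gradient methods: From convex minimization to submodular
maximization. \emph{Journal of Machine Learning Research}, 21:1--49, 2020.
arXiv:1804.09554 (2018).

\bibitem[Nandhan et~al.(2026)]{nandhan2026}
N.~Nandhan, A.~Khademi, and A.~Silveti-Falls.
Boosted stochastic Frank-Wolfe for constrained nonconvex optimization.
arXiv:2605.25255, 2026.

\bibitem[Nazykov et~al.(2024)]{nazykov2024}
R.~Nazykov, A.~Shestakov, V.~Solodkin, A.~Beznosikov, G.~Gidel, and A.~Gasnikov.
Stochastic Frank-Wolfe: Unified analysis and zoo of special cases.
In \emph{AISTATS}, 2024.

\bibitem[Nesterov and Shikhman(2015)]{nesterov2015}
Yu.~Nesterov and V.~Shikhman.
Quasi-monotone subgradient methods for nonsmooth convex minimization.
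\emph{Journal of Optimization Theory and Applications}, 165:917--940, 2015.

\bibitem[Nguyen et~al.(2017)]{nguyen2017}
L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}.
SARAH: A novel method for machine learning problems using stochastic recursive
gradient. In \emph{ICML}, 2017.

\bibitem[Reddi et~al.(2016)]{reddi2016}
S.~J. Reddi, S.~Sra, B.~P\'oczos, and A.~Smola.
Stochastic Frank-Wolfe methods for nonconvex optimization.
In \emph{Allerton Conference}, 2016.

\bibitem[Yurtsever et~al.(2019)]{yurtsever2019}
A.~Yurtsever, S.~Sra, and V.~Cevher.
Conditional gradient methods via stochastic path-integrated differential estimator.
In \emph{ICML}, 2019.

\bibitem[Zhang et~al.(2019)]{zhang2019}
M.~Zhang, L.~Chen, A.~Mokhtari, H.~Hassani, and A.~Karbasi.
Quantized Frank-Wolfe: Faster optimization, lower communication, and projection
free. arXiv:1902.06332, 2019.

\end{thebibliography}

\newpage
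\appendix

\section{Proof of Lemma~\ref{lem:quant}}

\begin{proof}
The scheme is unbiased by definition. Since $\pm\|g\|_\infty$ are grid points, no
coordinate is rounded past them. Each of the $d$ coordinates moves by at most
$\|g\|_\infty/s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $r_t=(t+3)^{-1/3}$, so that $\rho_t=2r_t^2$ and $\eta_t=2r_t^3$. Since
$r_t<2/3$, both lie in $[0,1]$, and the iterates stay in $\K$. The function
$u\mapsto u^{-1/3}$ lies above its tangent at $t+3$, so
\begin{equation}\label{eq:tangent}
r_{t+1}\ \ge\ r_t-\tfrac13r_t^4\ \ge\ r_t-\tfrac14r_t^3 .
\end{equation}
Let $e_t=\bar g_{t-1}-\nabla f(x_t)$ and $h_t=\E[f(x_t)]-f(x^*)$. We show by
induction that
\begin{equation}\label{eq:claim}
\rms{e_t}\le Cr_t\qquad\text{and}\qquad h_t\le\tfrac65DCr_t .
\end{equation}
The theorem is the case $t=T+1$. For $t=1$ we have
$\|e_1\|=\|\nabla f(x_1)\|\le C/2\le Cr_1$, and $h_1\le D\|\nabla f(x_1)\|$ by
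convexity. Now assume \eqref{eq:claim} for some $t\le T$, and write $r=r_t$.

\medskip\noindent\emph{The error.}
The momentum update reads $\bar g_t-\nabla f(x_t)=(1-\rho_t)e_t+\rho_t\xi_t$, where
\[
\xi_t=\sum_{m=1}^M\frac{g_t^m-\nabla f(x_t)}{M}
+\sum_{m=1}^M\frac{\Phi'(g_t^m)-g_t^m}{M}
+\bigl(\Phi'(\tilde g_t)-\tilde g_t\bigr).
\]
Each of these $2M+1$ summands has mean zero given everything drawn before it, so
they are orthogonal in $L^2$ to each other and to $e_t$. Pythagoras' theorem gives
$\rms{\xi_t}\le\sigma\le C/3$ and, since $(1-\rho_t)^2\le1-\rho_t$,
\[
\rms{\bar g_t-\nabla f(x_t)}^2\le(1-2r^2)C^2r^2+\tfrac49C^2r^4
\le C^2\bigl(r-\tfrac34r^3\bigr)^2 .
\]
The step from $x_t$ to $x_{t+1}$ moves the gradient by at most
$LD\eta_t\le\frac12Cr^3$. By the triangle inequality and \eqref{eq:tangent},
\begin{equation}\label{eq:error}
\rms{e_{t+1}}\le\rms{\bar g_t-\nabla f(x_t)}+LD\eta_t
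\le C\bigl(r-\tfrac14r^3\bigr)\le Cr_{t+1}.
\end{equation}

\medskip\noindent\emph{The objective.}
Let $y=(1-\eta_t)x_t+\eta_tx^*$, so that $x_{t+1}-y=\eta_t(v_t-x^*)$. Convexity at
$x_{t+1}$ and the inequality $\langle\bar g_t,v_t-x^*\rangle\le0$ give
\[
f(x_{t+1})-f(y)\le\eta_t\langle\nabla f(x_{t+1}),v_t-x^*\rangle
\le\eta_t\langle-e_{t+1},v_t-x^*\rangle\le\eta_tD\|e_{t+1}\| .
\]
Since $f(y)\le(1-\eta_t)f(x_t)+\eta_tf(x^*)$, taking expectations yields
\begin{equation}\label{eq:objective}
h_{t+1}\le(1-\eta_t)h_t+\eta_tD\rms{e_{t+1}} .
\end{equation}
By \eqref{eq:error} we have $\rms{e_{t+1}}\le Cr$. Hence, by \eqref{eq:claim} and
\eqref{eq:tangent},
\[
h_{t+1}\le(1-2r^3)\tfrac65DCr+2DCr^4=\tfrac65DC\bigl(r-\tfrac13r^4\bigr)
\le\tfrac65DCr_{t+1}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:nonconvex}}

The remaining proofs use the second expression in \eqref{eq:error}, which we denote
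by
\[
\delta_t=\rms{\bar g_t-\nabla f(x_t)}+LD\eta_t .
\]

\begin{proof}
We begin with the usual telescoping argument \citep{lacoste2016,reddi2016}. Let
$u\in\K$ attain the maximum in $\gap(x_t)$. By the mean value theorem, smoothness,
and $\langle\bar g_t,v_t-u\rangle\le0$,
\begin{align*}
\frac{f(x_{t+1})-f(x_t)}{\eta_t}
&\le\langle\nabla f(x_t),u-x_t\rangle+\langle\nabla f(x_t),v_t-u\rangle+LD^2\eta_t\\
&\le-\gap(x_t)+D\|\bar g_t-\nabla f(x_t)\|+LD^2\eta_t .
\end{align*}
Therefore, for a constant step size $\eta\in(0,1]$ and any estimates $\bar g_t$,
\begin{equation}\label{eq:gap}
\E[\gap(x_o)]\le\frac{2M_0}{\eta T}+\frac DT\sum_{t=1}^T\delta_t .
\end{equation}

The induction for the error in Appendix~\ref{app:main} did not use convexity of $f$.
It used only the following properties of the parameters, for $t\le T$:
\[
r_1\ge\tfrac12,\qquad\rho_t=2r_t^2\le1,\qquad0\le\eta_t\le2r_t^3,\qquad
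r_{t+1}\ge r_t-\tfrac14r_t^3 .
\]
These now hold with $r_t=(t+3)^{-1/4}$, because $\eta_t=r_T^3$ and the tangent line
gives $r_{t+1}\ge r_t-\frac14r_t^5$. So \eqref{eq:error} yields
$\delta_t\le C(t+4)^{-1/4}\le C(T+3)^{-1/4}(t/T)^{-1/4}$. The average of
$(t/T)^{-1/4}$ over $t=1,\dots,T$ is at most $\int_0^1z^{-1/4}\,dz=4/3$.
Substituting in \eqref{eq:gap} and using $T\ge(T+3)/4$ proves the theorem.
\end{proof}

\section{Bounding \texorpdfstring{$\delta_t$}{the Error} in the Finite-Sum Case}

The next lemma is the martingale bound of \citet{fang2018}, with the quantization
errors counted among the increments. \citet{zhang2019} obtain the same variance
estimate by a longer computation.

\begin{lemma}\label{lem:finite}
Let Assumptions~\ref{as:set} and~\ref{as:components} hold. If $\eta_t\in(0,1]$ is
constant on each period $\{kp+1,\dots,(k+1)p\}$ and the levels satisfy
\eqref{eq:levels}, then Algorithm~\ref{alg:fqfw} stays in $\K$ and
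$\rms{e_{t+1}}\le\delta_t\le B\eta_t$.
\end{lemma}

\begin{proof}
The iterates are convex combinations of points of $\K$, and
$\rms{e_{t+1}}\le\delta_t$ by smoothness. The vector $\bar g_t-\nabla f(x_t)$ is the
sum of the sampling and quantization errors made so far in the current period. Each
has mean zero given everything drawn before it, so their second moments add.

Consider one round of this period. If it is the first, there is no sampling error.
Otherwise each worker averages $p$ sampled vectors of norm at most $LD\eta_t$. With
or without replacement, its sampling error has second moment at most
$L^2D^2\eta_t^2/p$, and hence so does the average of these errors over the workers.
Every vector that is quantized has $\ell_\infty$-norm at most $2G_\infty$; for
the master this follows from Lemma~\ref{lem:quant}. By the same lemma and
\eqref{eq:levels}, the quantization errors of a round $\tau$ in this period
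contribute at most
\[
4G_\infty^2\Bigl(\frac{d}{Ms_{1,\tau}^2}+\frac{d}{s_{2,\tau}^2}\Bigr)
\le\frac{2G_\infty^2\eta_t^2}{p}.
\]
Summing over at most $p$ rounds gives
$\rms{\bar g_t-\nabla f(x_t)}^2\le(L^2D^2+2G_\infty^2)\eta_t^2$, so
$\delta_t\le B\eta_t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:finite}}

\begin{proof}
Inequality \eqref{eq:objective} holds for any estimates $\bar g_t$, so
Lemma~\ref{lem:finite} gives $h_{t+1}\le(1-\eta_t)h_t+DB\eta_t^2$. Let
$A=\max\{6pM_0,8DB\}$. We claim that $h_{t+1}\le A/t$. For $t\le3p$ this follows
from $h_{t+1}\le2M_0$. For $t>3p$ we have $t\le p\lceil t/p\rceil\le4t/3$, so
$3/(2t)\le\eta_t\le2/t$. By induction,
\[
h_{t+1}\le\Bigl(1-\frac3{2t}\Bigr)\frac{A}{t-1}+\frac{A}{2t^2}
=\frac At-\frac{A}{2t(t-1)}+\frac{A}{2t^2}\le\frac At .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:finite-nonconvex}}

\begin{proof}
Lemma~\ref{lem:finite} gives $\delta_t\le BT^{-1/2}$. Substitute this and
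$\eta=T^{-1/2}$ in \eqref{eq:gap}.
\end{proof}

\end{document}
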